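# A SHORT PROOF OF ALMUDEVAR'S CONTINUITY THEOREM FOR CONTROLLED PIECEWISE DETERMINISTIC MARKOV PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Almudevar treats the control of a piecewise deterministic Markov process as a sequence of choices of trajectory segments. His main theorem states that the resulting transition probability is weakly continuous when the jump kernels are weakly continuous, the jump rate is bounded and continuous, trajectories stop at the boundary, and the boundary hitting time is continuous and is finite on a set that is both open and closed. We give a short proof. Postponing each forced transition by an exponential time leaves the law of the next state unchanged and expresses it as a single integral over a fixed interval. One application of Fatou's lemma then replaces the three cases of the original argument. The only property required of the hitting time is continuity as a map into $[0,\infty]$.

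**Key words.** piecewise deterministic Markov process, weak continuity, dynamic programming

**AMS subject classifications.** 93E20, 60J25, 90C40

## 1. Introduction.

A piecewise deterministic Markov process (PDP), in the sense of Davis [4], follows a deterministic path until it jumps. A jump is either spontaneous, occurring at a rate that depends on the state, or forced by arrival at a boundary. A standard way to control such a process is to observe it only at its jumps and apply discrete time dynamic programming (Davis [5]).

In Almudevar [1] an action is itself a segment of trajectory, and a stage ends at a jump or when the segment runs out. The main result, [1, Theorem 2.1], gives conditions under which the law $Q$ of the next state is weakly continuous in the current state and action. For a compact action space, a closed state-action space, and nonnegative lower semicontinuous costs, the theory of Bertsekas and Shreve [2] then supplies an optimal policy and a convergent algorithm.

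The usual formula for $Q$ consists of an integral for the spontaneous jumps and separate terms for the forced transitions. In [1] these terms are handled individually, in three cases. The longest case is the one in which the boundary is reached. There one must pass to the limit in an integral with a moving endpoint, in the position at that endpoint, and in the probability of surviving until it. A formula with a separate boundary term is also used in Costa and Dufour [3], for an uncontrolled flow. We know of no proof of the theorem other than the one in [1].

In this paper we remove the separate terms before taking any limit. When a forced transition is due, we hold the process still and let the transition occur at rate one. This changes when the stage ends but not where the process goes. In the resulting formula for $Q$, trajectories are evaluated only at fixed times, and the hitting time $B$ enters only through the test $t<B$. None of the three limits at the moving endpoint is needed.

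The ingredients have precedents. Trading an instantaneous transition for an ordinary jump is the idea by which Piunovskiy and Zhang [8], [9] reduce impulse control of pure jump processes to gradual control. In Guo and Zhang [7] a different modification, the insertion of fictitious jumps, is used to obtain continuity of an imbedded kernel for a PDP without boundary. Our final step, bounded convergence followed by Fatou's lemma, is the argument for the easiest case in [1], where there are no forced transitions. What we add is the representation (2.4), which makes this one step sufficient for the whole theorem.

Section 2 contains the model and the complete proof. Section 3 records the consequences for optimization. In section 4 a variant of the capacity expansion problem shows that our condition on the hitting time is strictly weaker than the original one. Section 5 contains some closing comments.

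## 2. Continuity of the transition measure.

We use the model and notation of [1]. The state space is a Borel set $E\subset\mathbb R^p$, divided into Borel sets $E_o$ (the interior) and $E_\delta$ (the boundary, possibly empty). We are given a jump rate $\lambda:E\to[0,\infty)$ and stochastic kernels $q_o$ and $q_\delta$, which give the destination in $E_o$ of a jump from $E_o$ and from $E_\delta$, respectively. For a kernel $q$ we write $qf(x)=\int_E f(x')\,q(dx'\mid x)$.

Fix $T\in(0,\infty]$, and let $I_T=[0,T]\cap[0,\infty)$. The action space $A$ is a compact metric space of continuous paths $\alpha:I_T\to\mathbb R^p$ with $\alpha(0)=0$, and sequences that converge in $A$ converge pointwise. The admissible pairs $(x,\alpha)$ form a set $\Gamma\subset E\times A$, with the product topology. With $\inf\emptyset=\infty$, put

$$
B(x,\alpha)=\inf\{t\in I_T: x+\alpha(t)\in E_\delta\},\qquad t_f(x,\alpha)=\min\{B(x,\alpha),T\}.
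$$

When the pair is understood we write $B$, $t_f$, and

$$
\xi(t)=x+\alpha(t),\qquad \Lambda(t)=\int_0^t\lambda(\xi(s))\,ds .
$$

An admissible path $\xi$ stays in $E$ up to and including time $t_f$.

The transition measure $Q(\cdot\mid x,\alpha)$ is defined [1, (2.2)] by

$$
\begin{aligned}
Qf(x,\alpha)={}&\int_0^{t_f}\lambda(\xi(t))\,q_of(\xi(t))\,e^{-\Lambda(t)}\,dt\\
&+q_\delta f(\xi(B))\,e^{-\Lambda(B)}\,I\{B<\infty\}\\
&+f(\xi(T))\,e^{-\Lambda(T)}\,I\{B=\infty,\ T<\infty\}
\end{aligned}
\tag{2.1}
$$

for bounded Borel $f$. The three terms correspond to a spontaneous jump, a boundary jump, and the end of the segment. As in [1], it is part of the model that $Q$ maps $\Gamma$ into the set $\mathcal P(E)$ of probability measures on $E$. The assumptions of [1] are as follows.

- (A.1) For each $(x,\alpha)\in\Gamma$ with $B<\infty$, we have $\xi(t)=\xi(B)$ for all $t\ge B$ in $I_T$.
- (B.1) $q_o$ is weakly continuous on $E_o$.
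- (B.2) $q_\delta$ is weakly continuous on $E_\delta$.
- (B.3) $\lambda$ is continuous and bounded by a constant $M_\lambda$.
- (B.4) The subsets $\{B<\infty\}$ and $\{B=\infty\}$ of $\Gamma$ are closed.
- (B.5) $B$ is continuous on $\{B<\infty\}$.

*Remark.* Under (B.4) and (B.5), $B$ is continuous on each of two closed sets that cover $\Gamma$. These two assumptions therefore imply

- (B.6) $B:\Gamma\to[0,\infty]$ is continuous.

**THEOREM 2.1.** *Under (A.1) and (B.1)–(B.5), the transition measure $Q:\Gamma\to\mathcal P(E)$ is weakly continuous. This remains true if (B.4) and (B.5) are replaced by (B.6).*

*Proof.* If $T<\infty$, extend every action by setting $\alpha(t)=\alpha(T)$ for $t>T$. This preserves pointwise convergence. By (A.1) and the definition of $B$, an admissible path $\xi$ lies in $E_o$ for $t<B$, lies in $E_\delta$ for $t\ge B$, and is constant for $t\ge t_f$.

For continuous $f:E\to[0,1]$ and $t\in[0,\infty)$, define

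$$
Rf(t)=
\begin{cases}
\lambda(\xi(t))\,q_of(\xi(t)), & t<B,\ t<T,\\
f(\xi(t)), & t<B,\ t\ge T,\\
q_\delta f(\xi(t)), & t\ge B.
\end{cases}
\tag{2.2}
$$

Taking $f\equiv1$ gives the jump rate $R1(t)$ of the postponed process, which is $\lambda(\xi(t))$ for $t<t_f$ and $1$ for $t\ge t_f$. If $t_f$ is finite, then $Rf$ is constant on $[t_f,\infty)$, and the last two terms of (2.1) add up to

$$
Rf(t_f)\,e^{-\Lambda(t_f)}=\int_{t_f}^\infty Rf(t)\,e^{-\Lambda(t_f)-(t-t_f)}\,dt .
\tag{2.3}
$$

If $t_f$ is infinite, those terms vanish. Hence, for every $(x,\alpha)\in\Gamma$,

$$
Qf(x,\alpha)=\int_0^\infty Rf(t)\exp\Big(-\int_0^tR1(s)\,ds\Big)\,dt .
\tag{2.4}
$$

Now let $(x_n,\alpha_n)\to(x_0,\alpha_0)$ in $\Gamma$, and attach the subscript $n$ to the objects belonging to $(x_n,\alpha_n)$. Fix $t\ne B_0$. By (B.6), $B_n\to B_0$, so for all large $n$ the same line of (2.2) defines both $R_nf(t)$ and $R_0f(t)$. By (B.1)–(B.3), that line is a continuous function of the position, and $\xi_n(t)\to\xi_0(t)$. Thus

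$$
R_nf(t)\to R_0f(t)\qquad\text{for all }t\ne B_0 .
$$

This applies in particular to $f\equiv1$. Since $0\le R_n1\le\max\{M_\lambda,1\}$, bounded convergence gives

$$
\int_0^tR_n1(s)\,ds\to\int_0^tR_01(s)\,ds\qquad\text{for all }t\ge0 .
\tag{2.5}
$$

The nonnegative integrand in (2.4) therefore converges almost everywhere, and Fatou's lemma yields

$$
\liminf_{n\to\infty}Qf(x_n,\alpha_n)\ge Qf(x_0,\alpha_0).
\tag{2.6}
$$

Since $Q(1-f)=1-Qf$, applying (2.6) also to $1-f$ shows that $Qf(x_n,\alpha_n)\to Qf(x_0,\alpha_0)$. Shifting and scaling extends this to every bounded continuous $f$. $\square$

*Remark.* The requirement that $Q$ have total mass one was used only after (2.6). By (2.4), it is automatic when $t_f<\infty$, and otherwise it means that $\Lambda(t)\to\infty$. The argument in [1] establishes

$$
\liminf_{n\to\infty} Q(K\mid x_n,\alpha_n)\ge Q(K\mid x_0,\alpha_0)\qquad\text{for open }K\subset E
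$$

without using the total mass. So does ours, on letting continuous functions $f$ increase to the indicator of $K$ in (2.6).

Weak continuity itself can fail if mass is lost. For example, take $E=E_o=[0,1]$, $T=\infty$, $A=\{0\}$, $\lambda(x)=x$, and a constant kernel $q_o$. Then $Q(E\mid x,0)=I\{x>0\}$. Compare [7, Example A.1].

## 3. Optimization for lower semicontinuous costs.

Let $h_o(t\mid x,\alpha)\ge0$ be a cost rate, measurable in $t$, and let $h_\delta\ge0$ be a boundary cost. The expected cost of one stage is

$$
g(x,\alpha)=\int_0^{t_f}h_o(t\mid x,\alpha)\,e^{-\Lambda(t)}\,dt+h_\delta(\xi(B))\,e^{-\Lambda(B)}\,I\{B<\infty\}.
$$

In [1] the lower semicontinuity of $g$ is a hypothesis. The method of section 2 gives a sufficient condition for it.

**LEMMA 3.1.** *Assume (A.1), (B.3), and (B.6). If $h_o(t\mid\cdot)$ is lower semicontinuous on $\Gamma$ for each $t$, and $h_\delta$ is lower semicontinuous on $E_\delta$, then $g$ is lower semicontinuous on $\Gamma$.*

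*Proof.* Define $H(t)$ by replacing the three values in (2.2) with $h_o(t\mid x,\alpha)$, $0$, and $h_\delta(\xi(t))$, in that order. The calculation (2.3) gives

$$
g(x,\alpha)=\int_0^\infty H(t)\exp\Big(-\int_0^tR1(s)\,ds\Big)\,dt .
$$

Let $(x_n,\alpha_n)\to(x_0,\alpha_0)$ in $\Gamma$ and $t\neq B_0$. The same line eventually defines $H_n(t)$ and $H_0(t)$, so $\liminf_nH_n(t)\ge H_0(t)$. The limit (2.5) does not involve the kernels, so it still holds, and Fatou's lemma finishes the proof. $\square$

Suppose now that $g$ is finite and that each section $A_x=\{\alpha:(x,\alpha)\in\Gamma\}$ is nonempty. Let $J^*(x)$ be the infimum over all policies of the expected sum of the stage costs from initial state $x$. Define

$$
(\mathcal TJ)(x)=\inf_{\alpha\in A_x}\{g(x,\alpha)+QJ(x,\alpha)\}.
$$

As in [1], we quote the following result [2, Proposition 9.8 and Corollary 9.17.2]. Let $E$ be a Borel space, $A$ a compact metric space, and $\Gamma$ closed in $E\times A$. Let $g\ge0$ be lower semicontinuous and $Q:\Gamma\to\mathcal P(E)$ weakly continuous. Then

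1. $J^*$ is lower semicontinuous and $J^*=\mathcal TJ^*$;
2. the iterates $\mathcal T^k0$ increase pointwise to $J^*$;
3. some Borel measurable nonrandomized stationary policy is optimal.

These conclusions therefore hold under the assumptions of Theorem 2.1 whenever $\Gamma$ is closed and $g$ is lower semicontinuous.

## 4. A capacity expansion example.

In the model of Davis et al. [6], treated in [1, section 4], a state is a pair $(y,z)\in E=[0,C]\times\mathbb R$. Here $y$ is the amount spent on a plant of total cost $C>0$, and $z$ is capacity less demand. At a constant rate $\lambda>0$ the state jumps to $(y,z-Z)$, where $Z\ge0$ has a fixed law. On the boundary $\{y=C\}$ the plant is complete, and the state jumps to $(0,z+L)$. Assumptions (B.1)–(B.3) hold, and $Q$ has total mass one because $\lambda$ is a positive constant.

Consider the variant in which the controller chooses a constant investment rate $v\in[m(y),c]$ at the start of each stage. We take $m:[0,C]\to[0,c]$ continuous, with $m(0)=0$ and $m(C)>0$. Thus a new plant may be deferred, while a nearly finished one must be continued. Put

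$$
\alpha_{v,a}(t)=(\min\{vt,a\},0),\qquad t\ge0,\quad (v,a)\in[0,c]\times[0,C].
$$

Under locally uniform convergence these paths depend continuously on $(v,a)$, so they form a compact metric space $A$. Let

$$
\Gamma=\{(y,z,\alpha_{v,C-y}):(y,z)\in E,\ m(y)\le v\le c\}.
$$

Then (A.1) holds, and $B=(C-y)/v\in[0,\infty]$. The numerator and denominator never vanish together.

Suppose that $(y_n,z_n,\alpha_{v_n,C-y_n})\in\Gamma$ converges to $(y,z,\alpha)\in E\times A$. Every subsequence has a further subsequence along which $v_n$ tends to some $v\in[m(y),c]$. It follows that $\alpha=\alpha_{v,C-y}$ and that, along this subsequence, the hitting times tend to $(C-y)/v=B(y,z,\alpha)$. Hence $\Gamma$ is closed and (B.6) holds, so $Q$ is weakly continuous by Theorem 2.1.

Assumption (B.4) fails in this example. At $y=0$ the rates $c/n$ give finite hitting times, while their limit $0$ gives an infinite one.

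## 5. Concluding remarks.

The proof of Theorem 2.1 consists of the identity (2.4), one use of bounded convergence, and one use of Fatou's lemma. Since paths are compared only at a common fixed time, pointwise convergence of the actions is enough. The proof does not use the compactness of $A$ or the values of $\lambda$ on $E_\delta$, and $E_\delta$ need not be closed.

The postponement is only a way of rewriting $Q$ and $g$. It changes the duration of a stage, but the discrete time decision process, and hence its value function and optimal policies, are those of the original model.
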